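\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\Hx}{\mathcal H_x}
\newcommand{\Ht}{\mathcal H_t}
\newcommand{\Hxt}{\mathcal H_{x,t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}

\title{A One-Lemma Proof of the Frame Representation\\ for Score-Based Density Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based density ratio estimation (DRE) recovers a log-density ratio by integrating a time score along a path of densities. The representation theorem of Chen, Zhao, Paisley, Yang and Zeng expands this score in a spatial and a temporal frame, which turns the integral into a weighted sum. Their proof, like earlier proofs of such expansions, passes through the tensor product of two Hilbert spaces. We give a direct proof from one classical lemma about a single frame, whose own proof takes two displayed lines. The lemma bounds the error of a finite frame sum by the error in its coefficients. Applying it once in time and once in space gives every assertion of the theorem, including unconditional convergence of the double series. The argument needs no orthonormal basis, density argument, tensor product of operators or Hilbert--Schmidt theory, and it quotes no result about frames. It also shows that the series for the log-density ratio converges uniformly.
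\end{abstract}

\noindent\textbf{Keywords:} density ratio estimation, time score, frames, unconditional convergence

\section{Introduction}

Many comparisons between two probability densities, such as the Kullback--Leibler divergence, are expressed through the \emph{density ratio} $r=p_1/p_0$. This ratio is hard to learn directly when the densities are far apart \citep{rhodes2020}. Score-based DRE \citep{choi2022} joins them by a path $\{p_t\}_{t\in[0,1]}$, learns the \emph{time score} $s(x,t)=\partial_t\log p_t(x)$, and uses
\begin{equation}\label{eq:path}
\log r(x)=\int_0^1 s(x,t)\dd t.
\end{equation}

The one-step method OS-DRE of \citet{chen2026} avoids computing this integral numerically by separating the variables:
\[
s(x,t)=\sum_k h_k(x)g_k(t),\qquad
\log r(x)=\sum_k h_k(x)\bar g_k,\qquad
\bar g_k\triangleq\int_0^1g_k(t)\dd t.
\]
The justification is the frame representation in their Section~3.2, the one result that they state as a theorem. It gives these two series for any temporal frame $\{g_k\}$. For any spatial frame $\{f_l\}$, it also gives an unconditionally convergent expansion of $s$ in the products $f_l(x)g_k(t)$. Most of their proof is spent on this double expansion.

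We prove the whole theorem without setting up frame theory in two variables. Our tool is the inequality
\[
\Big\|u-\sum_k a_ke_k\Big\|^2\le B\sum_k|\ip{u}{\tilde e_k}-a_k|^2,
\]
where $\{e_k\}$ is a frame with upper bound $B$ and canonical dual $\{\tilde e_k\}$. The finitely many coefficients $a_k$ are \emph{arbitrary}. When the inequality is used in time, they can therefore be partial sums in space. The errors on the right are then of the same form as the error on the left, and the inequality applies again.

This note makes two contributions:
\begin{itemize}
\item We give a short, self-contained proof of the representation theorem, with its original hypotheses and all of its conclusions (Theorem~\ref{thm:main}).
\item We deduce that the series for $\log r$ converges absolutely and uniformly, in addition to converging in $L^2$ (Corollary~\ref{cor:uniform}).
\end{itemize}

\paragraph{Theory Roadmap.}
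Section~\ref{sec:related} describes the existing proofs. Section~\ref{sec:main} states the lemma, the theorem and the corollary, and compares what the different proofs require. Appendix~\ref{app:conventions} constructs the canonical dual, and Appendix~\ref{app:proofs} contains the complete proofs.

\section{Related Works}\label{sec:related}

Frames and their reconstruction formula go back to \citet{duffin1952}; see \citet{christensen2003} for a textbook account. Expansions in products of two frames were known well before their use in DRE. The proofs that we know follow three routes.

The first route builds a frame for the tensor product space. \citet[Theorem~2.3, Propositions~3.1 and~3.2]{khosravi2003} show that the products form a frame, that its frame operator is the tensor product of the two frame operators, and hence that its canonical dual consists of products of canonical duals. The general reconstruction theorem then gives the expansion. \citet{bourouihiya2008} proves that a product system is a frame only if both factors are, and \citet{balazs2021} treat continuous frames. The proof of \citet[Appendices~B.3 and~B.4]{chen2026} takes this route.

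The second route verifies reconstruction on product functions, proves that the reconstruction operator is bounded, and extends the identity by density. A recent instance, for Gabor frames, appears in \citet{deleonardis2026}.

The third route, the shortest that we know, regards a function of two variables as the kernel of an operator. \citet[Propositions~3.2 and~3.6, Corollary~3.7]{balazs2008} recovers an operator from its matrix of frame coefficients, compares the Hilbert--Schmidt norm of the operator with the Frobenius norm of the matrix, and transfers the expansion to the kernel. This is the closest earlier treatment of the double series. Our estimate~\eqref{eq:double} follows from his two propositions, with the same constants.

Our ingredients are also known. Lemma~\ref{lem:residual} combines the classical bounds for the dual frame and the synthesis operator with the reconstruction formula. Working on one slice at a time is the textbook way to show that products of orthonormal bases are complete \citep[Section~II.4]{reed1980}. From \citet[Appendix~B.4]{chen2026} we take the definition of $h_k$ by slices, the bound on $\sum_k\|h_k\|^2$, and the passage from $s$ to $\log r$ by Cauchy--Schwarz. They also prove the tail bound~\eqref{eq:single}, but use it only for the temporal series.

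In short, what we add is an arrangement of the argument. Once the tail bound is stated with arbitrary coefficients, it proves the double expansion too, and none of the three constructions is needed.

\section{Frame Representation of the Time Score}\label{sec:main}

\subsection{Problem Statement}

Let $\X\subset\mathbb R^d$ be bounded and measurable, and put
\[
\Hx\triangleq L^2(\X),\qquad \Ht\triangleq L^2([0,1]),\qquad \Hxt\triangleq L^2(\X\times[0,1]).
\]
The symbol $f\otimes g$ is only shorthand for the function $f(x)g(t)$. Scalars may be real or complex, and inner products are linear in the first argument. The bar in $\bar g_k$ always denotes the integral.

We seek to expand $s$ in products $f_l\otimes g_k$ so that the order of summation does not matter. A countable sum $\sum_i y_i$ \emph{converges unconditionally} to $y$ if, for every $\varepsilon>0$, there is a finite index set $E_0$ such that $\|y-\sum_{i\in E}y_i\|<\varepsilon$ for all finite $E\supseteq E_0$. Every ordering of the terms then converges to $y$.

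\subsection{Representation via a Residual Inequality}

\paragraph{Assumptions and Setup.}
The densities $p_t(x)$ are jointly measurable in $(x,t)$ and differentiable in $t$. We keep the two assumptions of \citet{chen2026}.

\begin{assumption}\label{as:lower}
For some constant $C>0$, we have $p_t(x)\ge C$ on $\X\times[0,1]$.
\end{assumption}

\begin{assumption}\label{as:derivative}
For some constant $D<\infty$, we have $|\partial_tp_t(x)|\le D$ on $\X\times[0,1]$.
\end{assumption}

The score $s=\partial_tp_t/p_t$ is measurable, being a limit of difference quotients, and $|s|\le D/C$. Hence $s\in\Hxt$, and $s(x,\cdot)\in\Ht$ for every $x$. The same bound makes $t\mapsto\log p_t(x)$ Lipschitz, so \eqref{eq:path} holds for every $x$ by the fundamental theorem of calculus.

\begin{definition}[Frame and Canonical Dual]\label{def:frame}
A sequence $\{e_k\}_{k\ge1}$ in a Hilbert space $\HH$ is a frame with bounds $0<A\le B<\infty$ if
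\begin{equation}\label{eq:frame}
A\|v\|^2\le\sum_k|\ip{v}{e_k}|^2\le B\|v\|^2\qquad(v\in\HH).
\end{equation}
Its frame operator is the self-adjoint bijection $S:\HH\to\HH$ determined by
\begin{equation}\label{eq:S}
\ip{Sv}{w}=\sum_k\ip{v}{e_k}\ip{e_k}{w}\qquad(v,w\in\HH),
\end{equation}
and its canonical dual is $\tilde e_k\triangleq S^{-1}e_k$.
\end{definition}

The existence and invertibility of $S$ are needed just to state the theorem. They are checked in Appendix~\ref{app:conventions}.

\paragraph{A First Attempt: Expanding Twice.}
One can expand $s$ in time and then expand each coefficient in space. This gives only an iterated sum, and an iterated sum need not converge unconditionally. For example, the array whose every row is $(1,-1,0,0,\ldots)$ sums to zero by rows, yet has unbounded finite subsums. We must control sums that take a different finite part of each row.

\paragraph{Estimating Twice.}
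We therefore iterate an error bound in place of the expansion.

\begin{lemma}[Residual Inequality]\label{lem:residual}
Let $\{e_k\}$ be a frame for $\HH$ with bounds $A,B$. Let $u\in\HH$ and $u_k\triangleq\ip{u}{\tilde e_k}$. For every finitely supported scalar sequence $(a_k)$,
\begin{equation}\label{eq:residual}
\sum_k|u_k|^2\le\frac{\|u\|^2}{A},
\qquad
\Big\|u-\sum_ka_ke_k\Big\|^2\le B\sum_k|u_k-a_k|^2.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{proof:residual}. Two applications of the lemma give the representation theorem.

\begin{theorem}[Frame Representation; \citealp{chen2026}]\label{thm:main}
Suppose that Assumptions~\ref{as:lower} and~\ref{as:derivative} hold. Let $\{f_l\}$ and $\{g_k\}$ be frames for $\Hx$ and $\Ht$, with bounds $A_f,B_f$ and $A_g,B_g$, and set $c_{l,k}\triangleq\ip{s}{\tilde f_l\otimes\tilde g_k}_{\Hxt}$.
\begin{enumerate}
\item[(i)] For each $k$, the series $\sum_{l=1}^\infty c_{l,k}f_l$ converges in $\Hx$ to a function $h_k$.
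\item[(ii)] With convergence in $\Hxt$ and in $L^2(\X)$, respectively,
\[
s=\sum_{k=1}^\infty h_k\otimes g_k,
\qquad
\log r=\int_0^1s(\cdot,t)\dd t=\sum_{k=1}^\infty h_k\bar g_k.
\]
\item[(iii)] The expansion
\[
s=\sum_{k=1}^\infty\sum_{l=1}^\infty c_{l,k}\,f_l\otimes g_k
\]
converges in $\Hxt$, both as an iterated series and unconditionally over the pairs $(l,k)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{proof:main}. It identifies $h_k(x)$ as $\ip{s(x,\cdot)}{\tilde g_k}_{\Ht}$, which is defined at every point. For these representatives the one-step formula holds in a stronger sense.

\begin{corollary}[Uniform Convergence]\label{cor:uniform}
In the setting of Theorem~\ref{thm:main}, the series $\sum_kh_k(x)\bar g_k$ converges absolutely for every $x\in\X$, and as $K\to\infty$,
\[
\sup_{x\in\X}\Big|\log r(x)-\sum_{k\le K}h_k(x)\bar g_k\Big|
\le\frac{D}{C\sqrt{A_g}}\Big(\sum_{k>K}|\bar g_k|^2\Big)^{1/2}\longrightarrow0.
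\]
\end{corollary}

The proof is in Appendix~\ref{proof:uniform}. The bound depends on the path only through $D/C$.

\subsection{Comparison with Existing Proofs}

Every route uses the definition of the canonical dual, the Cauchy--Schwarz inequality and the Fubini--Tonelli theorem. The three earlier routes also quote the basic theory of a single frame, which includes the content of Lemma~\ref{lem:residual}. Table~\ref{tab:comparison} lists the general results that each route needs in addition.

\begin{table}[ht]
\centering\small
\caption{General results used for the double expansion, beyond the shared tools.}
\label{tab:comparison}
\medskip
\begin{tabular}{@{}lp{0.73\linewidth}@{}}
\toprule
\textbf{Route} & \textbf{Additional results}\\
\midrule
Product frame & Identification of $\Hxt$ with the Hilbert tensor product; both frame bounds for the products; factorization and inversion of their frame operator.\\[3pt]
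Density & Density of the span of product functions; boundedness of the product analysis and synthesis operators; extension by continuity.\\[3pt]
Hilbert--Schmidt & Isometry between $L^2$ kernels and Hilbert--Schmidt operators; the ideal inequality; invariance of the Hilbert--Schmidt norm under adjoints.\\[3pt]
This note & None.\\
\bottomrule
\end{tabular}
\end{table}

The saving has a single source. The earlier routes first make sense of an infinite double sum in a suitable space and then identify its value. We estimate the distance from the known function $s$ to a \emph{finite} sum, which settles convergence and the value of the limit together. In our proof of the theorem, an infinite sum is exchanged with an integral only when its terms are nonnegative.

\section{Conclusion and Future Work}

The frame representation behind OS-DRE follows from one lemma about a single frame, used in each variable in turn. The temporal series and the double series correspond to two choices of coefficients in the same estimate.

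The theorem concerns a fixed infinite frame. The approximation and finite-sample bounds of \citet{chen2026} concern radial basis dictionaries chosen anew for each size. Those are separate results, and we have not treated them. Corollary~\ref{cor:uniform} suggests looking for fixed frames with closed-form integrals that decay at a prescribed rate, since this decay controls the truncation error without further smoothness of the score.

\appendix
\section*{Appendix}

\section{Frame Conventions}\label{app:conventions}

We recall why Definition~\ref{def:frame} makes sense. Write $[v,w]$ for the right side of \eqref{eq:S}, which converges absolutely by Cauchy--Schwarz. By \eqref{eq:frame}, it is an inner product whose norm is equivalent to that of $\HH$. Apply the Riesz representation theorem in each of the two inner products. It shows that the relation ``$\ip{u}{w}=[v,w]$ for all $w$'' assigns exactly one $u$ to each $v$, and exactly one $v$ to each $u$. Thus $S:v\mapsto u$ is a linear bijection, and $\ip{Sv}{w}=[v,w]=\ip{v}{Sw}$. This is the usual frame operator, since \eqref{eq:S} is the formula $Sv=\sum_k\ip{v}{e_k}e_k$ paired with $w$.

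\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:residual}}\label{proof:residual}

\begin{proof}
Let $v=S^{-1}u$. Then $u_k=\ip{Sv}{\tilde e_k}=\ip{v}{e_k}$, so \eqref{eq:S} reads
\begin{equation}\label{eq:pairing}
\ip{u}{w}=\sum_ku_k\ip{e_k}{w}\qquad(w\in\HH).
\end{equation}
Taking $w=v$ and using the lower frame bound,
\[
A\|v\|^2\le\sum_k|u_k|^2=\ip{u}{v}\le\|u\|\,\|v\|.
\]
Hence $\|v\|\le\|u\|/A$, and the first inequality follows. Taking $w=u-\sum_ka_ke_k$ and using Cauchy--Schwarz with the upper frame bound,
\[
\|w\|^2=\sum_k(u_k-a_k)\ip{e_k}{w}\le\Big(\sum_k|u_k-a_k|^2\Big)^{1/2}\sqrt B\,\|w\|.
\]
This gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\begin{proof}
\textit{(i)} Put $h_k(x)\triangleq\ip{s(x,\cdot)}{\tilde g_k}_{\Ht}$. This function is bounded and, by Fubini's theorem, measurable, so $h_k\in\Hx$. Since $s$ and $\tilde f_l\otimes\tilde g_k$ are square integrable, Fubini's theorem also gives $\ip{h_k}{\tilde f_l}_{\Hx}=c_{l,k}$. Lemma~\ref{lem:residual} with $u=h_k$ therefore yields, for every finite $L\subset\mathbb N$,
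\begin{equation}\label{eq:space}
\sum_l|c_{l,k}|^2\le\frac{\|h_k\|_{\Hx}^2}{A_f},
\qquad
\Big\|h_k-\sum_{l\in L}c_{l,k}f_l\Big\|_{\Hx}^2\le B_f\sum_{l\notin L}|c_{l,k}|^2.
\end{equation}
In particular, $\sum_lc_{l,k}f_l$ converges to $h_k$.

\medskip
\textit{(ii)} Let $a_1,a_2,\ldots\in\Hx$, with only finitely many nonzero. Apply Lemma~\ref{lem:residual} to $u=s(x,\cdot)$ and the scalars $a_k(x)$, and integrate over $x$. By Tonelli's theorem,
\begin{equation}\label{eq:time}
\sum_k\|h_k\|_{\Hx}^2\le\frac{\|s\|_{\Hxt}^2}{A_g},
\qquad
\Big\|s-\sum_ka_k\otimes g_k\Big\|_{\Hxt}^2\le B_g\sum_k\|h_k-a_k\|_{\Hx}^2.
\end{equation}
Choose $a_k=h_k$ for $k\le K$ and $a_k=0$ otherwise. Then
\begin{equation}\label{eq:single}
\Big\|\log r-\sum_{k\le K}h_k\bar g_k\Big\|_{\Hx}^2
\le\Big\|s-\sum_{k\le K}h_k\otimes g_k\Big\|_{\Hxt}^2
\le B_g\sum_{k>K}\|h_k\|_{\Hx}^2\longrightarrow0,
\end{equation}
where the first inequality is \eqref{eq:path} and Cauchy--Schwarz on $[0,1]$.

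\medskip
\textit{(iii)} The iterated series converges to $s$ by (i) and (ii), because $\|f\otimes g_k\|=\|f\|\,\|g_k\|$. For a finite set $E\subset\mathbb N^2$, choose $a_k=\sum_{l:(l,k)\in E}c_{l,k}f_l$. Combining \eqref{eq:time} with \eqref{eq:space} gives
\begin{equation}\label{eq:double}
\sum_{l,k}|c_{l,k}|^2\le\frac{\|s\|_{\Hxt}^2}{A_fA_g},
\qquad
\Big\|s-\sum_{(l,k)\in E}c_{l,k}\,f_l\otimes g_k\Big\|_{\Hxt}^2\le B_fB_g\sum_{(l,k)\notin E}|c_{l,k}|^2.
\end{equation}
The first sum is finite, so the last is arbitrarily small for all $E$ containing a suitable finite set. This is unconditional convergence to $s$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:uniform}}\label{proof:uniform}

\begin{proof}
We pair with the constant function $\mathbf 1\in\Ht$, as \citet[Appendix~B.2]{chen2026} do for orthonormal bases. Since $\bar g_k=\ip{g_k}{\mathbf 1}$, the upper frame bound gives $\sum_k|\bar g_k|^2\le B_g$. For every $x$, Lemma~\ref{lem:residual} and $|s|\le D/C$ give $\sum_k|h_k(x)|^2\le D^2/(C^2A_g)$. By \eqref{eq:path} and \eqref{eq:pairing}, with $u=s(x,\cdot)$ and $w=\mathbf 1$,
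\[
\log r(x)=\sum_kh_k(x)\bar g_k.
\]
Cauchy--Schwarz applied to the whole series gives absolute convergence. Applied to the terms with $k>K$, it gives the stated bound.
\end{proof}

\end{document}
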